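# Uniform Energy Drift Bounds for Repelling-Attracting Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Repelling-attracting Hamiltonian Monte Carlo (raHMC), due to Vishwanath and Tak, builds a proposal by running Hamiltonian dynamics with negative and then positive friction. Their bound on the resulting energy drift grows exponentially with the trajectory length, even for a Gaussian, and its hypotheses admit only one mode. We prove an explicit bound that is uniform in the trajectory length, covers every finite Gaussian mixture, and is attained by a Gaussian target. For Morse potentials at inverse temperature $\beta$, we show that the drift equals the difference between the depths of two wells, up to $O(1/\beta)$ in probability. We then bound the spectral gap of the discretized algorithm. With about $\log\beta$ leapfrog steps, it is bounded below uniformly in $\beta$ if there are two wells, or any number of equally deep wells, and this length is optimal. One extra gradient-free step removes the restriction on the wells.

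## 1 Introduction

Suppose that we wish to sample from the density
$$\pi_\beta(q)\propto\exp(-\beta U(q)),\qquad q\in\mathbb R^d,\quad \beta\ge1,$$
where the potential $U$ has several local minima. Hamiltonian Monte Carlo (HMC) conserves energy along its proposals, so it rarely passes from one well to another (Mangoubi et al., 2018).

Three families of remedies are relevant here: (i) tempering and annealing, for which Son (2026), Agarwal et al. (2026) and Rudzis (2026) prove costs polynomial in $\beta$; (ii) proposals that locate modes by optimization (Tjelmeland and Hegstad, 2001); and (iii) deterministic dynamics that do not conserve energy. The third family includes the tempered trajectories of Neal (2011) and Park (2021), the dissipative samplers of Rotskoff and Vanden-Eijnden (2019) and Thin et al. (2021), and raHMC (Vishwanath and Tak, 2024; henceforth VT).

A raHMC proposal is useful only if its second stage removes the energy that its first stage adds. VT bound the discrepancy, called the energy drift, and leave a finer analysis and geometric ergodicity open. The issue matters in practice: Eichhorn et al. (2026) report prohibitive energy errors for raHMC in lattice gauge theory. We know of no later improvement of the bound. This paper contributes the following.

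- We bound the drift uniformly in the trajectory length, for potentials with any number of modes (Theorem 3.1).
- We identify the drift at low temperature, with the optimal error exponent (Theorem 3.2).
- We prove spectral gap bounds for the leapfrog implementation and find the trajectory length they require (Theorems 3.3 and 3.4).
- On the mixture that VT use to show the failure of HMC, we prove that raHMC changes modes with a probability bounded below independently of dimension and separation (Proposition 4.1).

**Notations.** We write $z=(q,p)$, $H(z)=U(q)+|p|^2/2$ and $F(q,p)=(q,-p)$. The probability density proportional to $e^{-\beta H}$ is $\Pi_\beta$, and $B(x,r)$ is an open Euclidean ball. Positive constants $c,C$ may change between lines. They never depend on $\beta$, the trajectory length, or a test function.

## 2 Background

Sections 2.1 and 2.2 recall the algorithm and its structure. Section 2.3 examines the known drift bound.

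### 2.1 Repelling-Attracting Hamiltonian Monte Carlo

Fix a friction $\gamma>0$, and let $\Phi_t^\pm$ be the flows of
$$\dot q=p,\qquad \dot p=-\nabla U(q)\pm\gamma p .$$
The exact proposal map and its energy drift are
$$\Psi_T=\Phi^-_{T/2}\circ\Phi^+_{T/2},\qquad \Delta_T(z)=H(\Psi_Tz)-H(z).$$
Let $\mathsf L$ be the usual leapfrog step of size $\epsilon$, and let $\sigma_\pm(q,p)=(q,e^{\pm\gamma\epsilon/2}p)$. The numerical proposal with $2n$ steps is
$$\psi_n=\phi_-^n\circ\phi_+^n,\qquad \phi_\pm=\sigma_\pm\circ\mathsf L\circ\sigma_\pm .$$
The kernel $P_n$ draws $p\sim\mathcal N(0,\beta^{-1}I)$ and accepts the position $q'$ of $\psi_nz$ with probability $\min\{1,\Pi_\beta(\psi_nz)/\Pi_\beta(z)\}$. This is Algorithm 1 of VT with potential $\beta U$ and mass matrix $\beta I$, written in terms of velocity. Other mass matrices reduce to this one by a linear change of variables.

### 2.2 Key Properties of the Dynamics

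We use the following facts from VT and from McLachlan and Perlmutter (2001).

**P1. Reversal.** $F\Phi_t^+F=(\Phi_t^-)^{-1}$ and $F\phi_+F=\phi_-^{-1}$.

**P2. Volume.** The Jacobian determinants of $\Phi_t^\pm$ and $\phi_\pm$ are $e^{\pm d\gamma t}$ and $e^{\pm d\gamma\epsilon}$.

**P3. Energy.** Along $\Phi_t^\pm$ we have $\dot H=\pm\gamma|p|^2$. In particular, both flows exist for all time when $U\in C^2$ is bounded below.

By P1 and P2, $F\psi_n$ is a volume-preserving involution. Hence $P_n$ is $\pi_\beta$-reversible, with Dirichlet form
$$\mathcal E_n(f)=\frac12\int(f(q')-f(q))^2\min\{\Pi_\beta(z),\Pi_\beta(\psi_nz)\}\,dz. \tag{1}$$
The spectral gap of a kernel with Dirichlet form $\mathcal E$ is $\operatorname{Gap}=\inf_f\mathcal E(f)/\operatorname{Var}_{\pi_\beta}(f)$.

### 2.3 Drawbacks of the Known Bound for Multimodal Targets

Let $\mathcal S$ be the critical set of $H$. The Bound on Energy Drift in VT states that
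$$|\Delta_T(z)|\le\inf_{u,v\in\mathcal S}\big|2H(\Phi^+_{T/2}z)-H(u)-H(v)\big|\,e^{-\lambda T/2}+\sup_{u,v\in\mathcal S}|H(u)-H(v)|, \tag{2}$$
with a rate $\lambda\le\gamma/2$. It assumes that $U$ is a coercive Morse function with bounded Hessian, and that $|\nabla U(q)|^2\ge\mu(U(q)-U(q^*))$ for every critical point $q^*$.

Taking $q$ critical in this Polyak–Łojasiewicz inequality shows that every critical point is a global minimum. A coercive Morse function with no saddles has only one minimum, so (2) concerns unimodal targets. Moreover, for $U=|q|^2/2$ and $\gamma<2$, the midpoint energy has order $e^{\gamma T/2}H(z)$. The right side of (2) is then at least $ce^{\gamma T/4}H(z)$.

## 3 Energy Drift of Repelling-Attracting Hamiltonian Monte Carlo

We explain the mechanism in Section 3.1 and state the drift bounds in Section 3.2. Sections 3.3 and 3.4 treat the Markov chain. All proofs are in Section 6.

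### 3.1 Motivation

A bound uniform in $T$ requires the growth rate of the first stage to match the decay rate of the second exactly. This happens in two regions. Far from the origin, the virial identity determines both rates from the growth degree of $U$. Near a local minimum, and below critical damping, all eigenvalues of the linearized flows have real part $\pm\gamma/2$, whatever the Hessian. A trajectory can therefore leave one well and enter a differently shaped well at the same rate.

### 3.2 Bounds on the energy drift

Our first assumption says that $U$ is approximately homogeneous. We may add a constant to $U$ before checking it.

**(V)** $U\in C^2$, and there are $k\ge2$, $\alpha\in(0,\frac12]$, $m>0$ and $\kappa\ge0$ such that
$$U\ge\tfrac m2|q|^2,\qquad |q\cdot\nabla U-kU|\le\kappa U^{1-\alpha},\qquad (k-2)|q|\le\kappa U^{1/2-\alpha}.$$

Section 4.1 verifies (V) for Gaussian mixtures and for polynomial potentials.

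**Theorem 3.1 (Uniform Bound on Energy Drift).** *Assume (V), and suppose that $\theta:=2\gamma/((k+2)\sqrt m)<1$. Put $\rho=(1+\theta)/(1-\theta)$. For every $z$ and every $T\ge0$,*
$$\big|H(\Psi_Tz)^\alpha-H(z)^\alpha\big|\le(\rho^{2\alpha}-1)H(z)^\alpha+\frac{(1+\gamma)\kappa}{(1-\theta)^2}\min\{1,\gamma T\}. \tag{3}$$
*For $U=|q|^2/2$, with $k=2$, $m=1$ and $\kappa=0$, equality holds for some $z\ne0$ and arbitrarily large $T$. For the same potential with $\theta\ge1$, there is a $z$ with $\sup_T\Delta_T(z)=\infty$.*

The acceptance probability depends on $\beta\Delta_T$, so low temperatures call for a finer estimate. Our second assumption drops the Polyak–Łojasiewicz inequality and retains only the gradient growth that it implies.

**(M)** $U\in C^3$ is a Morse function, and $U(q)\to\infty$ and $|\nabla U(q)|\to\infty$ as $|q|\to\infty$.

Under (M) there are finitely many critical points. Denote the local minima by $x_1,\dots,x_J$, where $x_1$ is a global minimum. Put $u_i=U(x_i)$ and $z_i=(x_i,0)$. Let $\omega^2$, with $\omega>0$, be the smallest eigenvalue among the matrices $\nabla^2U(x_i)$.

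**Theorem 3.2 (Energy Drift Between Modes).** *Assume (M) and $\gamma<2\omega$.*

*(i) There is an open set $\mathcal W$, with Lebesgue-null complement, such that for $y\in\mathcal W$ the trajectories $\Phi_t^-Fy$ and $\Phi_t^-y$ converge to some $z_i$ and $z_j$, respectively. If the midpoint $y=\Phi^+_{T/2}z$ lies in a compact set $K\subset\mathcal W$, then*
$$|\Delta_T(z)-(u_j-u_i)|\le C_K\,e^{-\gamma T/2}.$$

*(ii) For each $\delta>0$ there is $R_\delta<\infty$ with the following property. Let $\beta\ge1$, $0\le T\le\frac2\gamma\log\beta$ and $z\sim\Pi_\beta$. With probability at least $1-\delta$, there are $i,j$ such that*
$$|z-z_i|^2+|\Psi_Tz-z_j|^2+|\Delta_T(z)-(u_j-u_i)|\le R_\delta/\beta. \tag{4}$$
*If the hypotheses of Theorem 3.1 also hold, the restriction on $T$ can be dropped.*

**Remark 3.1.**

(i) Compared with (2), part (i) raises the rate from $\lambda\le\gamma/2$ to $\gamma$ and identifies the additive term exactly. The rate is optimal: multiply the equality case of Theorem 3.1 by $e^{-\gamma T/4}$.

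(ii) When the wells are equally deep, (4) bounds the mean acceptance probability of exact raHMC away from zero, although the barriers of $\beta U$ grow linearly in $\beta$.

(iii) The assumptions of VT do not imply (V), a third derivative, or an upper bound on $\gamma$. The last assertion of Theorem 3.1 shows that their assumptions alone cannot give a bound uniform in $T$.

### 3.3 Tuning the trajectory length

We mix the shortest trajectory with one long trajectory:
$$Q_\beta=\tfrac12(P_1+P_{n_\beta}),\qquad n_\beta=1+\Big\lfloor\frac{\log\beta}{\gamma\epsilon}\Big\rfloor .$$
Let $h_i$ be the infimum, over paths from $x_i$ to $x_1$, of the maximum of $U$ along the path. Define
$$D_*=\max_i(h_i-u_i),\qquad D=\max\{u_l-u_i:\ h_l\le h_i\}.$$
Here $D_*$ is the classical critical depth (Holley and Stroock, 1988), and $D$ replaces its saddle heights by values at local minima. If $J\ge2$ then $D<D_*$, because $u_l<h_l$ for $l\neq1$. Furthermore, $D=0$ if $J\le2$ or if all the $u_i$ are equal.

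**Theorem 3.3 (Spectral Gap).** *Assume (M), $\gamma<2\omega$ and $\sup\|\nabla^2U\|<\infty$. Fix a sufficiently small $\epsilon>0$, depending only on $U$ and $\gamma$. For all $\beta\ge1$:*

*(i) $\operatorname{Gap}(Q_\beta)\ge ce^{-\beta D}$.*

*(ii) If $J\ge2$, every mixture of $P_1,\dots,P_N$ has gap at most $C\exp(-c\beta e^{-\gamma\epsilon N})$.*

**Remark 3.2.**

(i) Part (i) makes the lazy version of $Q_\beta$ geometrically ergodic in $L^2(\pi_\beta)$. By part (ii), a gap bounded below uniformly in $\beta$ requires $N\ge n_\beta-O(1)$.

(ii) For $J\ge2$, exact HMC with any trajectory length has gap at most $e^{-\beta(D_*-o(1))}$. To see this, take $i$ attaining $D_*$ and test with the indicator of the component of $\{U<h_i\}$ containing $x_i$. Leaving that set requires $H\ge h_i$.

### 3.4 Extension to arbitrary configurations of wells

The exponent $D$ arises because the chain may have to visit a higher minimum on its way to $x_1$. To avoid this, insert the free flight $S_s(q,p)=(q+sp,p)$ at the midpoint:
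$$\psi_{n,s}=\phi_-^n\circ S_s\circ\phi_+^n .$$
The map $S_s$ preserves volume and satisfies $FS_sF=S_s^{-1}$. The resulting kernel $P_{n,s}$ is therefore reversible, and (1) holds with $\psi_{n,s}$.

**Theorem 3.4 (Temperature-Independent Gap).** *In the setting of Theorem 3.3, fix a sufficiently large $s$, independent of $\beta$. Then $\operatorname{Gap}\big(\frac12(P_1+P_{n_\beta,s})\big)\ge c$ for all $\beta\ge1$.*

One relaxation time of this chain thus costs $O(\log\beta)$ gradient evaluations as $\beta\to\infty$.

## 4 Illustrations

### 4.1 Gaussian mixtures and polynomial potentials

Let $U=-\log\sum_je^{-U_j}$, where the finitely many $U_j$ are quadratic polynomials with positive definite Hessians. The weights $r_j=e^{U-U_j}$ sum to one, and
$$q\cdot\nabla U-2U=\sum_jr_j\,(q\cdot\nabla U_j-2U_j)-2\sum_jr_j\log r_j=O(1+|q|).$$
Take $m$ smaller than every eigenvalue of these Hessians, and add a constant so that $U\ge1+\frac m2|q|^2$. Then (V) holds with $k=2$ and $\alpha=\frac12$. Theorem 3.1 therefore applies to every finite Gaussian mixture when $\gamma<2/\sigma_{\max}$, where $\sigma_{\max}^2$ is the largest eigenvalue of the component covariances.

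Next, let $U$ be a polynomial of even degree $k\ge4$ whose leading form is positive away from the origin. For any $m$, the same normalization gives $U\asymp(1+|q|)^k$, while $q\cdot\nabla U-kU$ has degree at most $k-1$. Thus (V) holds with $\alpha=1/k$. Since $m$ is arbitrary, Theorem 3.1 applies for every $\gamma>0$.

### 4.2 A bimodal Gaussian mixture in high dimensions

Let $\beta=1$ and $\pi=\frac12\mathcal N(-b\mathbf 1_d,I)+\frac12\mathcal N(b\mathbf 1_d,I)$. For large $b$, VT show that HMC changes modes with a probability exponentially small in $d$.

**Proposition 4.1 (Mode Transitions).** *Fix $\gamma\in(0,2)$, and put $\nu=\sqrt{1-\gamma^2/4}$ and $a=b\sqrt d$. Let $T$ be the least multiple of $2\pi/\nu$ with $T\ge\frac4\gamma\log a$. There are $a_0,c>0$, depending only on $\gamma$, such that for $a\ge a_0$ a stationary exact raHMC step moves from $\{\mathbf 1_d\cdot q<0\}$ to $\{\mathbf 1_d\cdot q>0\}$ with probability at least $c$.*

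This choice of $T$ uses the isotropy of the components, but not the direction joining the modes.

## 5 Concluding Remarks

The two stages of raHMC cancel far more accurately than (2) suggests, and the cancellation persists when the trajectory changes wells. Several questions remain. The constants in Theorems 3.2–3.4 depend on $U$, and hence on $d$, in a way that we have not quantified. Theorems 3.1 and 3.2 concern the exact flow, as (2) does, and we have not proved a leapfrog analogue of (3). Finally, we do not know whether $D$ is the true exponent for the unmodified algorithm.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

Adding a multiple of $q\cdot p$ to the energy is a classical device, and Livingstone et al. (2019) use the virial identity to study HMC. The factor $2/(k+2)$ below also appears in the tuning rules of Park (2021).

**Step 1: A function with a known growth rate.** Let $\zeta=2\gamma/(k+2)$ and $G=H-\zeta\,q\cdot p$. Since $|q\cdot p|\le H/\sqrt m$,
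$$(1-\theta)H\le G\le(1+\theta)H. \tag{5}$$
Along $\Phi_t^+$ we have $\frac d{dt}(q\cdot p)=|p|^2-q\cdot\nabla U+\gamma\,q\cdot p$. Using P3 and $\gamma-\zeta=\zeta k/2$, we obtain
$$\dot G=\zeta kG+\zeta(q\cdot\nabla U-kU)+\tfrac12\zeta^2(k-2)\,q\cdot p .$$
By (V) and $|p|\le\sqrt{2H}$, it follows that $|\dot G-\zeta kG|\le\zeta(1+\zeta)\kappa H^{1-\alpha}$.

If $H(z)=0$, then $z$ is an equilibrium and (3) is trivial. Otherwise $G$ stays positive, and (5) gives
$$\Big|\frac d{dt}G^\alpha-\alpha\zeta k\,G^\alpha\Big|\le\alpha\zeta(1+\zeta)\kappa(1-\theta)^{\alpha-1}.$$
Put $\tau=T/2$, multiply by $e^{-\alpha\zeta kt}$, and integrate over $[0,\tau]$. Since $k\geq2$, $\zeta\le\gamma$ and $\alpha\zeta k\le\gamma$,
$$\big|e^{-\alpha\zeta k\tau}G(\Phi^+_\tau z)^\alpha-G(z)^\alpha\big|\le\kappa':=\tfrac12(1+\gamma)\kappa(1-\theta)^{\alpha-1}\min\{1,\gamma T\}. \tag{6}$$

**Step 2: Cancellation.** Let $y=\Phi^+_\tau z$ and $z'=\Phi^-_\tau y$. By P1, $\Phi_\tau^+Fz'=Fy$, and by (5), $G(Fy)\le\rho G(y)$. Applying (6) at $Fz'$ and at $z$ gives
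$$G(Fz')^\alpha\le\rho^\alpha e^{-\alpha\zeta k\tau}G(y)^\alpha+\kappa'\le\rho^\alpha G(z)^\alpha+(1+\rho^\alpha)\kappa' .$$
Now use (5) and $1+\rho^\alpha\le2/(1-\theta)$ to get
$$H(z')^\alpha\le\rho^{2\alpha}H(z)^\alpha+\frac{(1+\gamma)\kappa}{(1-\theta)^2}\min\{1,\gamma T\}.$$
This proves (3) when $H(z')\ge H(z)$. Since $\Psi_TFz'=Fz$, the inequality also holds with $z$ and $z'$ exchanged, which proves the other case.

**Step 3: Sharpness.** For $U=|q|^2/2$ we have $\theta=\gamma/2$. In each coordinate pair,
$$\Phi_t^\pm=e^{\pm\theta t}e^{tA_\pm},\qquad A_\pm=\begin{pmatrix}\mp\theta&1\\-1&\pm\theta\end{pmatrix},\qquad A_\pm^2=(\theta^2-1)I. \tag{7}$$
Suppose that $\theta<1$ and $\tau\sqrt{1-\theta^2}\in\frac\pi2+\pi\mathbb Z$. Then $\Psi_T=A_-A_+/(1-\theta^2)$, which maps $(1,-1)$ to $-\rho(1,-1)$. This gives equality in (3).

If $\theta\ge1$, then $\operatorname{tr}\Psi_T=2-4S^2$, where $S=\sinh(\tau\sqrt{\theta^2-1})/\sqrt{\theta^2-1}$, read as $\tau$ when $\theta=1$. The trace is unbounded in $T$, so the image of some basis vector is unbounded. ∎

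### 6.2 Auxiliary lemmas

In Sections 6.2–6.5 we assume (M) and $\gamma<2\omega$, and normalize $u_1=0$.

Since $|\nabla U|\ge1$ outside a ball, following steepest descent gives $U(q)\ge|q|-C$. Hence $U\ge c\min\{r,r^2\}$, where $r$ is the distance to the set of global minima. Rescaling by $\sqrt\beta$ around those minima shows that, uniformly in $\beta\ge1$,
$$\Pi_\beta(z)\asymp\beta^de^{-\beta H(z)},\qquad \lim_{R\to\infty}\ \inf_{\beta\ge1}\Pi_\beta(\mathcal B_{R/\sqrt\beta})=1, \tag{8}$$
where $\mathcal B_r=\bigcup_iB(z_i,r)$.

Let $W_i$ and $W_i^\epsilon$ be the sets of points converging to $z_i$ under $\Phi_t^-$ and under iteration of $\phi_-$, respectively.

**Lemma 6.1.** *There are $r_0>0$ and $C_0\ge1$ such that, for all $i$ and $t\geq0$:*

*(a) $|\Phi_t^+z-z_i|\le C_0e^{\gamma t/2}|z-z_i|$ whenever $e^{\gamma t/2}|z-z_i|\le r_0$.*

*(b) $|\Phi_t^-z-z_i|\le C_0e^{-\gamma t/2}|z-z_i|$ whenever $|z-z_i|\le r_0$.*

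*(c) $W_i$ is open, and $|\Phi^-_ty-z_i|\le C_Ke^{-\gamma t/2}$ for $y$ in any compact $K\subset W_i$.*

*For each sufficiently small fixed $\epsilon$, the same statements hold for $\phi_\pm^n$ and $W_i^\epsilon$, with $t=n\epsilon$.*

*Proof.* Diagonalize $\nabla^2U(x_i)$. Each eigenvalue $\mu>\gamma^2/4$ gives a $2\times2$ block of the linearized vector field, with eigenvalues $\pm\gamma/2+\mathrm i\sqrt{\mu-\gamma^2/4}$ and its conjugate. The corresponding block of $D\phi_\pm(z_i)$ has determinant $e^{\pm\gamma\epsilon}$ and trace $(1-\epsilon^2\mu/2)(1+e^{\pm\gamma\epsilon})$. Its eigenvalues are nonreal when $|1-\epsilon^2\mu/2|\cosh(\gamma\epsilon/2)<1$, which holds for small $\epsilon$. They then have modulus $e^{\pm\gamma\epsilon/2}$.

Let $\phi$ be $\Phi_1^\pm$ or $\phi_\pm$, and move $z_i$ to the origin. In a suitable Euclidean norm, $D\phi(0)$ is $\lambda$ times an isometry, where $\lambda=e^{\pm\gamma/2}$ or $e^{\pm\gamma\epsilon/2}$. Since $\phi\in C^2$, we have $\|\phi z\|\le\lambda\|z\|e^{C\|z\|}$ near $0$. If $\max\{1,\lambda^n\}\|z\|$ is small enough, induction on $j\le n$ gives
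$$\|\phi^jz\|\le\lambda^j\|z\|\exp\Big(2C\|z\|\sum_{l<j}\lambda^l\Big)\le2\lambda^j\|z\|,$$
because the sum is at most $\max\{1,\lambda^n\}/|1-\lambda|$. This proves (a) and (b), since fractional times change only $C_0$.

By (b), $W_i$ is the union of the open sets $(\Phi_t^-)^{-1}B(z_i,r_0)$. Taking a finite subcover of $K$ proves (c). ∎

**Lemma 6.2.** *The set $W=\bigcup_iW_i$ has null complement. If $y\in W_i$, then $y\in W_i^\epsilon$ for all sufficiently small $\epsilon$.*

*Proof.* By P3 and LaSalle's invariance principle, each attracting trajectory converges to one of the finitely many equilibria $(x,0)$. The eigenvalues there solve $\lambda^2+\gamma\lambda+\mu=0$, where $\mu\ne0$ is an eigenvalue of $\nabla^2U(x)$. The equilibrium is thus hyperbolic, and it has an unstable direction unless $x$ is a minimum. In the unstable case, the stable manifold theorem shows that the points converging to it form a countable union of submanifolds of positive codimension. This proves the first claim.

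For the second, let $X$ be the attracting vector field. Near $z_i$ we have $\phi_-z=z+\epsilon X(z)+O(\epsilon^2|z-z_i|)$. Choose a Euclidean norm in which $DX(z_i)+\frac\gamma2I$ is skew-adjoint. For small $\epsilon$, it follows that
$$\|\phi_-z-z_i\|\le(1-\gamma\epsilon/4)\|z-z_i\|$$
on a ball that does not depend on $\epsilon$. The exact trajectory of $y$ enters the interior of this ball in finite time. So does the numerical trajectory for small $\epsilon$, because the scheme converges on bounded time intervals. ∎

Form a graph on $\{1,\dots,J\}$ by joining $i$ and $j$ when some $y$ satisfies $Fy\in W_i$ and $y\in W_j$.

**Lemma 6.3.** *Each $i$ is connected to $1$ by a path in this graph whose vertices $l$ satisfy $u_l\le u_i+D$.*

*Proof.* We show that the minima in any component of $\{U<h\}$ span a connected subgraph. This suffices: for $h$ slightly above $h_i$, the component of $x_1$ contains exactly those $x_l$ with $h_l\le h_i$.

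Up to homotopy, the sublevel sets change only at critical values. There, one cell is attached for each critical point, with dimension equal to its index (Milnor, 1963, §3; see Palais, 1963, for $C^3$ functions). Components are therefore created only at minima and merge only at critical points $x$ of index one. Let $e$ be a unit eigenvector of $\nabla^2U(x)$ with eigenvalue $-\mu<0$. The components $\mathcal C_\pm$ of $\{U<U(x)\}$ that are joined at $x$ contain $x\pm\delta e$ for small $\delta>0$. By induction over the critical values, it is enough to find an edge between a minimum in $\mathcal C_+$ and one in $\mathcal C_-$.

Let $w$ solve $\ddot w+\gamma\dot w=\mu w$ with $w(0)=0$ and $\dot w(0)=1$. Then $w(t)>0$ for $t>0$. Also $\dot w/w$ tends to the positive root of $\lambda^2+\gamma\lambda=\mu$, which is less than $\sqrt\mu$. Fix $t$ with $\dot w(t)^2<\mu w(t)^2$. Linearization gives
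$$\Phi_t^-(x,\pm\delta e)=(x,0)\pm\delta\,(w(t)e,\dot w(t)e)+O(\delta^2).$$
For small $\delta$, these two points have energy below $U(x)$ and positions in $\mathcal C_\pm$. By continuity, the same holds for $\Phi_t^-y$ and $\Phi_t^-Fy$ whenever $y$ is close to $(x,\delta e)$. By Lemma 6.2 we can choose such a $y$ in $W\cap FW$. Since energy does not increase, the two trajectories converge to minima in $\mathcal C_+$ and $\mathcal C_-$. ∎

### 6.3 Proof of Theorem 3.2

For (i), take $\mathcal W=W\cap FW$. The $W_j$ are disjoint and open, so the sets $K\cap W_j$ and $FK\cap W_i$ are compact. We have $Fz=\Phi^-_{T/2}Fy$ and $\Psi_Tz=\Phi^-_{T/2}y$. By Lemma 6.1(c), these points lie within $C_Ke^{-\gamma T/4}$ of $z_i$ and $z_j$. Since $\nabla H$ vanishes at $z_i$ and $z_j$, Taylor's theorem proves (i).

For (ii), use (8) to choose $R>r_0$ with $\Pi_\beta(\mathcal B_{R/\sqrt\beta})\ge1-\delta/2$ for all $\beta\geq1$. Set $t=\min\{T/2,\gamma^{-1}\log\beta\}$, and factor the proposal as
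$$\Psi_T=\Phi_t^-\circ Y,\qquad Y=\Psi_{T-2t}\circ\Phi^+_t .$$

**Step 1: $Y(\mathcal B_{R/\sqrt\beta})$ lies in a compact set $K$ independent of $\beta$ and $T$.** Let $t_R=\frac2\gamma\log(R/r_0)$. By Lemma 6.1(a), the repelling flow at time $\max\{t-t_R,0\}$ maps $\mathcal B_{R/\sqrt\beta}$ into $\mathcal B_{C_0R}$. The remaining time is at most $t_R$, so $\Phi_t^+(\mathcal B_{R/\sqrt\beta})$ is uniformly bounded. If $T\le\frac2\gamma\log\beta$, then $\Psi_{T-2t}$ is the identity. Otherwise, Theorem 3.1 bounds it on bounded sets, uniformly in $T$.

**Step 2: Short trajectories.** Suppose that $e^{\gamma t/2}R/\sqrt\beta\le r_0/C_0$. Then $t=T/2$. For $z\in B(z_i,R/\sqrt\beta)$, Lemma 6.1(a) and (b) give $|\Psi_Tz-z_i|\le C_0^2R/\sqrt\beta$.

**Step 3: Long trajectories.** Otherwise $e^{\gamma t}\ge c_1\beta$, where $c_1=(r_0/(C_0R))^2$. The diffeomorphism $Y$ has Jacobian determinant $e^{d\gamma t}$. By (8), the density of $Y(z)$ is therefore bounded by a constant $C_1$ independent of $\beta$ and $T$.

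By Lemma 6.2, there is a compact $K'\subset K\cap W$ such that $K\setminus K'$ has volume at most $\delta/(2C_1)$. With probability at least $1-\delta$, we thus have both $z\in\mathcal B_{R/\sqrt\beta}$ and $Y(z)\in K'$. On this event, Lemma 6.1(c) gives $|\Psi_Tz-z_j|\le C_{K'}(c_1\beta)^{-1/2}$ for some $j$.

In both cases, Taylor expansion of $H$ at the two equilibria completes the proof of (4). ∎

### 6.4 Proof of Theorem 3.3(i) and Theorem 3.4

We combine a Lyapunov function with local Poincaré inequalities, following the method of Bakry et al. (2008). Son (2026) uses this method for Metropolis chains at low temperature. Write $\pi=\pi_\beta$ and $M=\sup\|\nabla^2U\|$, and let $f_B$ be the $\pi$-average of $f$ over $B$.

Fix $\epsilon$ small enough for Lemma 6.1 and for Step 1 below, and with $\epsilon^2M\le1$. By Lemma 6.2, we may also assume that each edge of the graph has a witness $y$ with $Fy\in W_i^\epsilon$ and $y\in W_j^\epsilon$.

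**Step 1: Energy drift of the shortest trajectory.** We claim that, for small $\epsilon$ and all $z$,
$$H(\psi_1z)-H(z)\le\tfrac14|p|^2-\tfrac12\gamma\epsilon^3|\nabla U(q)|^2. \tag{9}$$
Note that $\psi_1=\sigma_-\mathsf L^2\sigma_+$. Put $v=e^{\gamma\epsilon/2}p$, $g=\nabla U(q)$ and $(q',v')=\mathsf L^2(q,v)$. With $g_1=\nabla U(q+\epsilon v-\epsilon^2g/2)$,
$$q'=q+2\epsilon v-\epsilon^2(g+g_1),\qquad v'=v-\tfrac\epsilon2\big(g+2g_1+\nabla U(q')\big). \tag{10}$$
Let $\eta=|v|+\epsilon|g|$ and $E=2\epsilon\,g\cdot v-2\epsilon^2|g|^2$. Both $g_1$ and $\nabla U(q')$ equal $g+O(\epsilon\eta)$, with constants depending only on $M$. Hence
$$U(q')-U(q)=E+O(\epsilon^2\eta^2),\qquad \tfrac12(|v'|^2-|v|^2)=-E+O(\epsilon^2\eta^2).$$
The change in kinetic energy under $\psi_1$ is $e^{-\gamma\epsilon}$ times the second quantity. Since $E\le|v|^2-\epsilon^2|g|^2$, the drift is at most
$$(1-e^{-\gamma\epsilon})(|v|^2-\epsilon^2|g|^2)+C\epsilon^2(|v|^2+\epsilon^2|g|^2).$$
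This gives (9) for small $\epsilon$.

**Step 2: Local Poincaré inequalities.** Let $x$ be a critical point, $R>0$ and $B=B(x,R/\sqrt\beta)$. By (10), the map $v\mapsto q'$ is $2\epsilon v$ plus an $\epsilon$-Lipschitz map. It is therefore a bi-Lipschitz bijection with constants $\epsilon$ and $3\epsilon$.

For $q\in B$ we have $|g|\le MR/\sqrt\beta$, so the momentum that proposes a given $q'\in B$ satisfies $|p|\le C_R/\sqrt\beta$. By (9), its acceptance probability is at least $c_R>0$. The oscillation of $\beta U$ on $B$ is at most $MR^2$. Thus, on $B\times B$,
$$P_1(q,dq')\ge c_R\,\beta^{d/2}dq'\ge c'_R\,\pi(dq')/\pi(B).$$
It follows that
$$\int_B(f-f_B)^2d\pi\le C_R\,\mathcal E_1(f). \tag{11}$$

**Step 3: Reduction to the critical points.** Let $V=e^{\beta U/2}$, $\xi=\sqrt\beta\,p\sim\mathcal N(0,I)$ and $w=\frac12\gamma\epsilon^3\beta|\nabla U(q)|^2$. By (9), $\beta(U(q')-U(q))\le\frac34|\xi|^2-w$, and rejection requires $|\xi|^2>4w$. Therefore
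$$P_1V(q)/V(q)\le2^de^{-w/2}+\mathbb P(|\xi|^2>4w).$$
The right side is bounded, and it is at most $\frac12$ for large $w$. By (M), the distance to the critical set is at most $C|\nabla U|$ on any set where $|\nabla U|$ is bounded. Hence, for some $R_1$, we have $P_1V\le V/2$ outside the balls $B(x,R_1/\sqrt\beta)$ around the critical points.

Reversibility and the inequality
$$2f(q)f(q')\le f(q)^2\frac{V(q')}{V(q)}+f(q')^2\frac{V(q)}{V(q')}$$
give $\mathcal E_1(f)\ge\int f^2(1-P_1V/V)\,d\pi$. Consequently,
$$\int f^2d\pi\le2\mathcal E_1(f)+C\sum_{x\text{ critical}}\int_{B(x,R_1/\sqrt\beta)}f^2d\pi. \tag{12}$$
On a bounded range $1\le\beta\le\beta_0$, all these balls lie in one ball $B=B(x_1,R/\sqrt\beta)$, with $R$ depending on $\beta_0$. Applying (12) to $f-f_B$ and using (11) proves both theorems on that range. We may now take $\beta$ large.

**Step 4: Removal of the saddles.** Let $x$ be a critical point that is not a minimum. Put $B=B(x,R_1/\sqrt\beta)$ and $B'=B(x,R_2/\sqrt\beta)$, with $R_2>R_1$. As $\beta\to\infty$,
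$$\frac{\pi(B)}{\pi(B')}\longrightarrow\frac{\int_{|y|<R_1}e^{-y\cdot\nabla^2U(x)y/2}\,dy}{\int_{|y|<R_2}e^{-y\cdot\nabla^2U(x)y/2}\,dy}.$$
The Hessian has a negative eigenvalue, so this limit tends to zero as $R_2\to\infty$. By (11) and Jensen's inequality,
$$\int_Bf^2d\pi\le2C_{R_2}\mathcal E_1(f)+2\frac{\pi(B)}{\pi(B')}\int f^2d\pi .$$
Fix $R_2$ large, and then take $\beta$ large, so that the last terms can be absorbed into the left side of (12).

Now fix $R\ge R_1$, and put $B_i=B(x_i,R/\sqrt\beta)$ and $f_i=f_{B_i}$. Apply the resulting inequality to $f-f_1$. Using (11) and $\pi(B_i)\le Ce^{-\beta u_i}$, we obtain
$$\operatorname{Var}_\pi(f)\le C\mathcal E_1(f)+C\sum_ie^{-\beta u_i}(f_i-f_1)^2. \tag{13}$$

**Step 5: Transitions between wells.** Fix $s\ge0$. Let $n=n_\beta$ and $\psi=\psi_{n,s}$, and let $\mathcal E$ be the Dirichlet form of $\frac12(P_1+P_{n,s})$. Suppose that some $y$ satisfies
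$$Fy\in W_i^\epsilon,\qquad S_sy\in W_j^\epsilon. \tag{14}$$
These conditions are open, so they hold on a closed ball $K$ independent of $\beta$. Let $A=\phi_+^{-n}K=F\phi_-^nFK$. Since $\beta\le e^{\gamma\epsilon n}\le e^{\gamma\epsilon}\beta$, property P2 shows that $A$ has volume at least $c\beta^{-d}$. If $R$ is large enough, independently of $\beta$, Lemma 6.1(c) gives
$$A\subset B(z_i,R/\sqrt\beta),\qquad \psi A=\phi_-^nS_sK\subset B(z_j,R/\sqrt\beta).$$
By (8), the measure $\mathbf 1_A(z)\min\{\Pi_\beta(z),\Pi_\beta(\psi z)\}\,dz$ has mass at least $ce^{-\beta\max\{u_i,u_j\}}$. Its $q$-marginal is dominated by $\pi|_{B_i}$. Because $\psi$ preserves volume, its $q'$-marginal is dominated by $\pi|_{B_j}$. Integrate the inequality
$$(f_i-f_j)^2\le3(f_i-f(q))^2+3(f(q)-f(q'))^2+3(f(q')-f_j)^2$$
against this measure. By (1) and (11),
$$(f_i-f_j)^2\le Ce^{\beta\max\{u_i,u_j\}}\mathcal E(f). \tag{15}$$

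**Step 6: Conclusion.** For $s=0$, condition (14) holds on every edge of the graph. Applying (15) along the path from Lemma 6.3 gives $(f_i-f_1)^2\le Ce^{\beta(u_i+D)}\mathcal E(f)$. Together with (13), this proves Theorem 3.3(i).

For large $s$, take $y=(x_i,(x_1-x_i)/s)$. Then $Fy$ is close to $z_i$ and $S_sy$ is close to $z_1$, so (14) holds with $j=1$ for every $i$. Now (15) gives $(f_i-f_1)^2\le Ce^{\beta u_i}\mathcal E(f)$, and (13) proves Theorem 3.4. ∎

### 6.5 Proof of Theorem 3.3(ii)

Choose $r\le r_0$ so that $U-u_2\ge c|q-x_2|^2$ on $A=B(x_2,r)$ and $x_1\notin\overline A$. By (8), $\operatorname{Var}_{\pi_\beta}(\mathbf 1_A)\ge ce^{-\beta u_2}$.

Put $r_N=rC_0^{-2}e^{-\gamma\epsilon N/2}$. If $|z-z_2|<r_N$ and $n\le N$, then Lemma 6.1(a) and (b) show that the position of $\psi_nz$ lies in $A$. Since $\mathcal E_n(\mathbf 1_A)$ is the stationary probability of a move from $A$ to its complement,
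$$\mathcal E_n(\mathbf 1_A)\le\Pi_\beta\big(q\in A,\ |z-z_2|\ge r_N\big)\le Ce^{-\beta u_2}e^{-c\beta r_N^2}.$$
Averaging over $n$ and dividing by the variance proves the claim. ∎

### 6.6 Proof of Proposition 4.1

Rotate the means to $\pm ae_1$, so that $U=|q|^2/2-\log\cosh(aq_1)$ up to a constant. The coordinates decouple. Put $\tau=T/2$. Since $\nu\tau\in\pi\mathbb Z$, formula (7) shows that $\Psi_T$ is the identity on coordinates $2,\dots,d$. With $q_1=ax$, the attracting equation in the first coordinate is
$$\ddot x+\gamma\dot x+x=\tanh(a^2x). \tag{16}$$

**Step 1: A disc of midpoints captured by the right well.** Let $\chi(t)=e^{-\gamma t/2}\sin(\nu t)/\nu$. The homogeneous equation does not increase $x^2+\dot x^2$, so $|\chi(t)|\le\min\{t,1\}$. The function $x^0(t)=\int_0^t\chi$ solves (16) with right side $1$. It tends to $1$, and it is positive for $t>0$ because $(x^0-1)^2+(\dot x^0)^2$ strictly decreases from $1$. Also $\chi(t)\ge ct$ on $[0,1]$. Hence there are $v_0>0$ and $c_0\in(0,1]$ such that
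$$x^0(t)+v_0\chi(t)\ge c_0\min\{t,1\}\qquad\text{for all }t\ge0.$$

Let $t_1=c_0/16$, and let $K$ be the closed disc with center $(0,v_0)$ and radius $c_0t_1/8$. For a solution of (16) starting in $K$, variation of constants gives, for $t\ge t_1$,
$$x(t)\ge(c_0-2t_1)\min\{t,1\}-\frac{c_0t_1}8-\int_{t_1}^t|\chi(t-r)|\big(1-\tanh(a^2x(r))\big)\,dr .$$
The first two terms total at least $3c_0t_1/4$. As long as $x\ge c_0t_1/2$ on $[t_1,t]$, the integral is at most $Ce^{-a^2c_0t_1}$. For large $a$, continuity therefore gives $x(t)\ge c_0t_1/2$ for all $t\ge t_1$. A second use of variation of constants yields
$$|(x(\tau)-1,\dot x(\tau))|\le C\big(e^{-\gamma\tau/2}+e^{-a^2c_0t_1}\big)\le C/a .$$

**Step 2: The transition probability.** Equation (16) is odd and $FK=-K$. By P1, the initial states whose midpoints lie in $K$ are therefore within $C/a$ of $(-1,0)$. By P2, they form a set of area $e^{-\gamma\tau}\operatorname{area}(K)\ge c/a^2$.

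In the coordinates $(q_1,p_1)$, this set has area at least $c$. It lies within distance $C$ of $(-a,0)$, and $\Psi_T$ maps it to within distance $C$ of $(a,0)$. The stationary density of $(q_1,p_1)$ is bounded below on both neighborhoods by a constant depending only on $\gamma$. Integrating the minimum of the initial and final densities over the set shows that an accepted crossing has probability at least $c$. ∎

## References

- Agarwal, A., Iyer, G., Jameson, A., Son, S. and Wimmer, W. (2026). Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526.
- Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 60–66.
- Eichhorn, T., Fuwa, G., Hoelbling, C. and Varnhorst, L. (2026). Enhanced sampling techniques for lattice gauge theory. arXiv:2604.01287.
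- Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.* 115, 553–569.
- Livingstone, S., Betancourt, M., Byrne, S. and Girolami, M. (2019). On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli* 25, 3109–3138.
- Mangoubi, O., Pillai, N. S. and Smith, A. (2018). Does Hamiltonian Monte Carlo mix faster than a random walk on multimodal densities? arXiv:1808.03230.
- McLachlan, R. and Perlmutter, M. (2001). Conformal Hamiltonian systems. *J. Geom. Phys.* 39, 276–300.
- Milnor, J. (1963). *Morse Theory*. Princeton University Press.
- Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. arXiv:1206.1901.
- Palais, R. S. (1963). Morse theory on Hilbert manifolds. *Topology* 2, 299–340.
- Park, J. (2021). Sampling from high-dimensional, multimodal distributions using automatically tuned, tempered Hamiltonian Monte Carlo. arXiv:2111.06871.
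- Rotskoff, G. M. and Vanden-Eijnden, E. (2019). Dynamical computation of the density of states and Bayes factors using nonequilibrium importance sampling. *Phys. Rev. Lett.* 122, 150602.
- Rudzis, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
- Son, S. (2026). Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
- Thin, A., et al. (2021). NEO: Non equilibrium sampling on the orbit of a deterministic transform. arXiv:2103.10943.
- Tjelmeland, H. and Hegstad, B. K. (2001). Mode jumping proposals in MCMC. *Scand. J. Statist.* 28, 205–223.
- Vishwanath, S. and Tak, H. (2024). Repelling-attracting Hamiltonian Monte Carlo. arXiv:2403.04607.
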